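\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\eps{\varepsilon}

\title{On the number of Nash equilibria of Gaussian symmetric multi-player two-strategy games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we count all Nash equilibria, symmetric or not, of a symmetric $N$-player two-strategy game whose payoff differences are independent standard Gaussian variables. This game is known to have about $\sqrt{N/2}$ symmetric internal equilibria on average. We prove that, with probability tending to one, it has $5^{N+o(N)}$ Nash equilibria, of which $3^{N+o(N)}$ are internal. The expectations of both numbers grow faster than any exponential. Up to permutations of the players, the expected number of equilibria is asymptotic to $\frac{\sqrt3\,(7\zeta(3)-6)}{1024\pi^2}N^4$, and almost all of these divide the players into exactly five classes.
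\end{abstract}

\section{Introduction}
\subsection{Motivation from evolutionary game theory and the theory of random games}

Games with random payoffs serve as null models for biological and social interactions whose details are unknown. Their equilibria show how much diversity of behaviour an interaction supports when it has no special structure \cite{GT10}. Two basic questions are how many equilibria there are when the interacting group is large, and what these equilibria look like.

We study these questions for the standard random multi-player game of evolutionary game theory \cite{GT10,DH15,DH16,CDP}. Each of $N$ identical players chooses a strategy A or B. When $k$ of the others choose A, a player earns $\alpha_k$ from A and $\beta_k$ from B. Only the gain sequence $\xi_k=\alpha_k-\beta_k$, $0\le k\le N-1$, affects the equilibria. Suppose that the players randomize independently, player $i$ choosing A with probability $x_i$. The advantage of A over B for player $i$ is then
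\begin{equation}\label{eq:gain}
g_i(x)=\sum_{k=0}^{N-1}\xi_k\,[z^k]\prod_{j\ne i}(1-x_j+x_jz),
\end{equation}
where $[z^k]$ extracts the coefficient of $z^k$. A profile $x\in[0,1]^N$ is a \emph{Nash equilibrium} if $g_i(x)\ge0$ whenever $x_i>0$ and $g_i(x)\le 0$ whenever $x_i<1$. It is \emph{internal} if $x\in(0,1)^N$. The internal equilibria are the interior rest points of the replicator dynamics $\dot x_i=x_i(1-x_i)g_i(x)$, in which each seat in the group is filled from its own population.

Previous work on this model concerns symmetric profiles $x_1=\dots=x_N$, for which the equilibrium condition is a single random polynomial equation. For Gaussian gains, Duong and Han \cite{DH15,DH16} bounded the expected number of symmetric internal equilibria, and Can, Duong and Pham \cite{CDP} proved that it equals
\begin{equation}\label{eq:CDP}
(1+o(1))\sqrt{N/2}.
\end{equation}
Later work treats payoffs that depend on the order of the opponents, still in one population \cite{DH23}, and pairwise games between two or three populations \cite{SDH26}.

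Identical players need not behave identically, however. Asymmetric equilibria of symmetric games describe a division of labour, and they are familiar from models of market entry \cite{Cab88}. For monotone participation games they were described by Anderson and Engers \cite{AE07}. In the theory of random games, the expected number of all Nash equilibria has been studied for independent payoff entries \cite{McL05,MB05}, and the typical number has been computed for two players by the replica method \cite{BW99}. Pure equilibria have been counted in symmetric two-player games \cite{Sta96} and in many-player games without symmetry \cite{ACSZ21}. None of these results applies to \eqref{eq:gain}, where all $N$ equations share the same $N$ random coefficients. This leads to the question: \emph{how many Nash equilibria does the game in \eqref{eq:CDP} have altogether, and into how many different behaviours do its players split?}

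\subsection{Main results}

Throughout the paper, $\xi_0,\dots,\xi_{N-1}$ are independent standard normal variables. A \emph{class} of a profile is a maximal set of players who use the same probability. It is \emph{pure} if this probability is $0$ or $1$, and \emph{mixed} otherwise. A \emph{pattern} is a profile taken up to permutations of the players. We denote by $\cN_N$ the number of Nash equilibria, by $\cN_N^{\rm int}$ the number of internal ones, and by $\cU_N$ the number of equilibrium patterns. Equilibria are counted whether or not they are dynamically stable. ``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{theorem}[Number of Nash equilibria]\label{thm:1}
For independent standard normal gains, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(1)] (typical growth) In probability,
\[
\frac1N\log\cN_N\to\log5\qquad\text{and}\qquad\frac1N\log\cN_N^{\rm int}\to\log3 .
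\]
\item[(2)] (structure) With high probability, every Nash equilibrium has at most $(\log N)^{3/4}$ mixed classes, and at most three of them have more than $N^{11/12}$ members.
\item[(3)] (expectation) $(\E\cN_N^{\rm int})^{1/N}\to\infty$, and hence $(\E\cN_N)^{1/N}\to\infty$.
\end{enumerate}
\end{theorem}

The next theorem removes the multiplicity that comes from relabelling the players. Its first part is the counterpart of \eqref{eq:CDP} for the full set of equilibria.

\begin{theorem}[Number of Nash equilibria up to symmetry]\label{thm:2}
For independent standard normal gains, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(1)] (expectation) With $\zeta$ the Riemann zeta function,
\[
\E\,\cU_N=\frac{\sqrt3\,(7\zeta(3)-6)}{1024\,\pi^2}\,N^4\,(1+o(1)).
\]
\item[(2)] (structure) The expected number of equilibrium patterns that do not have exactly two pure and three mixed classes is at most $N^{15/4+o(1)}$.
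\item[(3)] (typical growth) In probability, $\log\cU_N/\log N\to4$, and the proportion of equilibrium patterns with exactly two pure and three mixed classes tends to $1$.
\end{enumerate}
\end{theorem}

For game theory, these results show that the symmetric equilibria in \eqref{eq:CDP} are a vanishing fraction of all equilibria, even up to relabelling. They also show that symmetry breaking has a definite limit: a typical large game supports five behaviours that each occupy a positive fraction of the group, and it does not support six. For the study of random systems of equations, they give a natural example in which the mean number of solutions is far larger than the typical number. To our knowledge, the asymmetric mixed equilibria of this model have not been counted before.

\subsection{Organization of the paper}

Section \ref{sec:KR} reduces the equilibrium conditions to orthogonality relations and derives a Kac--Rice formula. Section \ref{sec:finite} bounds the resulting density for all group sizes. In Section \ref{sec:mean} we prove the statements about expectations, and in Section \ref{sec:typical} those about typical games. Section \ref{sec:outlook} discusses open problems. The Appendix contains two technical proofs and the evaluation of an integral. The letters $C,c$ denote positive constants that may change from line to line, and $N$ is assumed large in asymptotic arguments.

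\section{Kac--Rice formula}\label{sec:KR}

Extend $(\xi_k)$ to an independent standard normal sequence indexed by $\mathbb Z$. For a square-integrable function $f=\sum f_kz^k$ on the unit circle with real coefficients $f_k$, put $L(f)=\sum f_k\xi_k$. This is a centred Gaussian variable with variance
\[
\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{it})|^2\,dt .
\]
We write $z=e^{it}$, $w=z-1$ and $\ell_p=1+pw$. Let $\cP_r$ be the space of real polynomials of degree less than $r$.

A pattern is described by its \emph{shape} $(a,b,m_1,\dots,m_r)$, where $a+b+\sum m_j=N$, and by probabilities $0<p_1<\dots<p_r<1$. Here $a\ge0$ players choose A, $b\ge0$ players choose B, and $m_j\ge1$ players choose A with probability $p_j$. We set
\[
n_j=m_j-1,\qquad \ell_j=\ell_{p_j},\qquad R=z^a\prod_{j=1}^r\ell_j^{\,n_j},\qquad \sigma^2=\sum_{j=1}^r n_jp_j(1-p_j),
\]
and often refer to a pattern by its polynomial $R$. The algebra in the next lemma is close to that used by Hoeffding \cite{Hoe56} for extremal problems on sums of Bernoulli variables.

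\begin{lemma}\label{lem:nash}
A pattern with $r\ge1$ is an equilibrium if and only if $L(RP)=0$ for all $P\in\cP_r$ and
\begin{equation}\label{eq:signs}
L(Rw^r)\le0\ \text{ if } b\ge1,\qquad (-1)^rL(Rw^r/z)\ge0\ \text{ if } a\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
A player in the $j$th mixed class has gain $L(R\prod_{i\ne j}\ell_i)$. The $\ell_i$ have distinct zeros, so the polynomials $\prod_{i\neq j}\ell_i$ form a basis of $\cP_r$. The gain of a B-player is $L(R\prod_j\ell_j)$, and that of an A-player is $L(R\prod_j\ell_j/z)$. Modulo $\cP_r$ we have
\[
\prod_j\ell_j\equiv w^r\prod_jp_j,\qquad \frac1z\prod_j\ell_j\equiv\frac{(-w)^r}{z}\prod_j(1-p_j),
\]
which gives \eqref{eq:signs}.
\end{proof}

Fix a shape with $r\ge1$. Let $F(p)=(L(Rw^k))_{0\le k<r}$, let $D>0$ be the determinant of its covariance matrix, and let $\Delta(p)=\prod_{i<j}(p_j-p_i)$.

\begin{proposition}\label{prop:KR}
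If some $n_j=0$, then almost surely no equilibrium has the given shape. Otherwise the expected number of equilibrium patterns of this shape with $p$ in a given Borel set is the integral over that set of
\begin{equation}\label{eq:KR}
\rho(p)=\frac{\Delta(p)\prod_jn_j}{(2\pi)^{r/2}\sqrt D}\;
\E\Big[\mathbf 1_{\eqref{eq:signs}}\prod_{j=1}^r|Z_j|\ \Big|\ F(p)=0\Big],\qquad Z_j=L(Rw^r/\ell_j).
\end{equation}
\end{proposition}

\begin{proof}
For each $p$, $F(p)$ is a linear function of $\xi\in\mathbb R^N$ of rank $r$. Thus $\{(p,\xi):F=0\}$ is a smooth manifold of dimension $N$. By Sard's theorem for its projection to $\xi$, almost surely all zeros of $F$ are non-degenerate. If $n_j=0$, then $F$ does not depend on $p_j$, so every zero is degenerate. This proves the first claim.

Suppose that all $n_j\ge1$. By the Kac--Rice formula \cite[Chapter 6]{AW09}, the intensity of the zeros satisfying \eqref{eq:signs} is the density $(2\pi)^{-r/2}D^{-1/2}$ of $F(p)$ at $0$, multiplied by $\E[\mathbf 1_{\eqref{eq:signs}}|\det F'(p)|\mid F(p)=0]$. We have $\partial_{p_j}F_k=n_jL(Rw^{k+1}/\ell_j)$ and
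\[
\frac{w^{k+1}}{\ell_j}-(-p_j)^{r-1-k}\frac{w^r}{\ell_j}=w^{k+1}\,\frac{1-(-p_jw)^{r-1-k}}{1+p_jw}\in\cP_r .
\]
Hence $\partial_{p_j}F_k=n_j(-p_j)^{r-1-k}Z_j$ at a zero of $F$. The Vandermonde formula gives \eqref{eq:KR}.
\end{proof}

From now on we only consider shapes in which all $n_j\ge1$.

\section{Finite group-size estimates}\label{sec:finite}

The number of shapes grows faster than any power of $N$, so we need bounds on \eqref{eq:KR} that are uniform in $r$. The constants in this section are absolute.

Put $q_j=\min(p_j,1-p_j)$. The \emph{scale} of a pattern is the smallest $S\in\{1,2,4,\dots\}$ with $S\ge\sigma$. Thus $S\le\sqrt N$ and $\sum_jn_jq_j\le2S^2$. On the unit circle,
\[
|\ell_p|^2=1-p(1-p)|w|^2\ge\cos^2(t/2),\qquad |w|=2|\sin(t/2)| .
\]
It follows that $|R|$ and $|R/\ell_j|$ are even in $t$ and non-increasing on $[0,\pi]$, and that
\begin{equation}\label{eq:R}
|R|\le e^{-\sigma^2|w|^2/2},\qquad |R/\ell_j|\le 2e^{-\sigma^2|w|^2/2},\qquad |R|\ge e^{-1}\ \text{ for }|t|\le1/S .
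\end{equation}
Integrating the second bound gives
\begin{equation}\label{eq:norm}
\|Rw^k\|\le\|Rw^k/\ell_j\|\le(Ck)^{k/2}S^{-k-1/2}\qquad(k\ge1).
\end{equation}
We also use two elementary inequalities of Remez and Schur type, proved in the Appendix.

\begin{lemma}\label{lem:poly}
Let $G$ be a bounded measurable function on the unit circle, and let $S\geq1$.
\begin{enumerate}
\item[(a)] If $|G|\ge e^{-1}$ for $|t|\le1/S$ and $\deg P\le k$, then $\max_{|z|=1}|P|\le C^{k+1}S^{k+1/2}\|GP\|$.
\item[(b)] If $|G|$ is even and non-increasing on $[0,\pi]$ and $P\in\cP_r$, then $\|GP\|\le Cr\,\|\cos(t/2)\,GP\|$.
\end{enumerate}
\end{lemma}

\subsection{Connection to orthogonal polynomials on the unit circle}

\begin{proposition}\label{prop:density}
For a pattern of scale $S$,
\[
\rho(p)\le\min\Big\{(Cr)^{2r}e^{-cr^{3/2}},\ (Cr)^{r^2}S^{-r(r+1)/2}\Big\}\prod_{j=1}^r\frac{n_j}{(1-2q_j)^{3/4}}\prod_{1<j<r}q_j .
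\]
\end{proposition}

\begin{proof}
The conditional standard deviation $d_j$ of $Z_j$ given $F=0$ is the distance from $Rw^r/\ell_j$ to $R\cP_r$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\rho(p)\le r^{r/2}D^{-1/2}\Delta(p)\prod_jn_jd_j .
\end{equation}

\emph{The second bound.} By Gram--Schmidt, $D=\prod_{k<r}\gamma_k$, where $\gamma_k$ is the minimum of $\|RP\|^2$ over monic $P$ of degree $k$. A monic polynomial has maximum at least $1$ on the circle, so Lemma \ref{lem:poly}(a) gives
\begin{equation}\label{eq:gamma}
\gamma_k\ge C^{-2k-2}S^{-2k-1}.
\end{equation}
Thus $D^{-1/2}\le C^{r^2}S^{r^2/2}$. By \eqref{eq:norm}, $d_j\le(Cr)^{r/2}S^{-r-1/2}$. Finally $\Delta(p)\le\prod_{1<j<r}q_j$, because $(p_j-p_1)(p_r-p_j)\le q_j$. Substituting into \eqref{eq:holder} gives the claim.

\emph{The first bound.} We may assume that no $p_j$ equals $1/2$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the norm $P\mapsto\|RP\|$; their coefficients are real. Let $K(y,y')=\sum_{k<r}\varphi_k(y)\varphi_k(y')$, and let $y_j=1-1/p_j<0$ be the zero of $\ell_j$. Then
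\[
\det K(y_i,y_j)=\frac{\Delta(y)^2}{D}=\frac{\Delta(p)^2}{D\prod_jp_j^{2r-2}} .
\]
The polynomial $P_j=K(\cdot,y_j)/K(y_j,y_j)\in\cP_r$ satisfies $P_j(y_j)=1$ and $\|RP_j\|^2=1/K(y_j,y_j)$. Since $w^r-(-p_j)^{1-r}wP_j$ vanishes at $y_j$, it lies in $\ell_j\cP_r$. Lemma \ref{lem:poly}(b) with $G=R/\ell_j$ therefore gives
\[
d_j\le p_j^{1-r}\|RwP_j/\ell_j\|\le Cr\,p_j^{1-r}K(y_j,y_j)^{-1/2}.
\]
Hence \eqref{eq:holder} yields
\begin{equation}\label{eq:gram}
\rho(p)\le(Cr)^{3r/2}\,\mathcal V\prod_jn_j,\qquad \mathcal V^2=\frac{\det K(y_i,y_j)}{\prod_jK(y_j,y_j)} .
\end{equation}

The determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). We may therefore treat the points with $|y_j|<1$ and those with $|y_j|>1$ separately. The map $P\mapsto P^*=z^{r-1}P(1/z)$ is an isometry of $\cP_r$, so in the second group we may replace $y_j$ by $1/y_j$. In both groups the points are then $-\tanh u_j$, where $e^{-2u_j}=1-2q_j$.

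With $\varphi=\varphi_{r-1}$, the Christoffel--Darboux formula \cite[Theorem 2.2.7]{Sim05} reads
\[
K(y,y')=\frac{\varphi^*(y)\varphi^*(y')}{1-yy'}-\frac{yy'\varphi(y)\varphi(y')}{1-yy'} .
\]
The subtracted kernel is positive semidefinite on $(-1,1)$, so omitting it increases the determinant. Also $K(y,y)\ge\varphi^*(y)^2$, because $\varphi^*$ is a unit vector of $\cP_r$. The contribution of each group to $\mathcal V^2$ is thus at most $\det\big(1/(1-\tanh u_i\tanh u_j)\big)$. Cauchy's determinant formula gives
\[
\mathcal V\le\prod_j\cosh u_j\ \prod_{i<j}{}'\tanh|u_i-u_j| ,
\]
where the primed product runs over pairs with $p_i,p_j$ on the same side of $1/2$.

Let $1<j<r$. If $p_j<1/2$, the pair $(1,j)$ contributes at most $\tanh u_j\le2q_j$. If $p_j>1/2$, the same holds for the pair $(j,r)$. Moreover $\cosh u_j\le(1-2q_j)^{-3/4}e^{-u_j/2}$. Among the indices $1<j<r$, some $k\ge(r-2)/2$ lie on the same side, so it remains to show that for these
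\[
\prod_je^{-u_j/2}\prod_{i<j}\tanh|u_i-u_j|\le C^ke^{-ck^{3/2}} .
\]
If at least half of the $u_j$ exceed $\sqrt k$, the first product suffices. Otherwise at least $k/2$ of them lie in $\lceil\sqrt k\rceil$ unit intervals. Then at least $k^{3/2}/16-k$ pairs are at distance at most $1$, and each contributes at most $\tanh1<1$.
\end{proof}

\subsection{Summation over shapes}

\begin{proposition}\label{prop:finite}
For $r\ge2$, the expected number $E(r,S)$ of equilibrium patterns with $r$ mixed classes and scale $S$ satisfies
\[
E(r,S)\le N^3S^{4r-4}(C\log N)^r\min\Big\{r^{2r}e^{-cr^{3/2}},\ (Cr)^{r^2}S^{-r(r+1)/2}\Big\}.
\]
If only patterns with $ab=0$ are counted, $N^3$ may be replaced by $N^2$.
\end{proposition}

\begin{proof}
With $Q_n=\min(1/2,2S^2/n)$ we have
\[
\sum_{n=1}^N\int_0^{Q_n}\frac{n\,dq}{(1-2q)^{3/4}}\le CNS^2,\qquad
\sum_{n=1}^N\int_0^{Q_n}\frac{nq\,dq}{(1-2q)^{3/4}}\le\sum_{n=1}^N\frac{CS^4}n\le CS^4\log N .
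\]
Integrate the bound of Proposition \ref{prop:density} and sum over the $n_j$. Use the first estimate for $j=1,r$ and the second for the other $r-2$ indices. Given the $n_j$, there are at most $N$ choices of $(a,b)$, and at most two of them have $ab=0$.
\end{proof}

Set $r_0=(\log N)^{3/4}$ and $e(r)=4r-4-r(r+1)/2$. For $r=2,\dots,6$ the values of $e(r)$ are $1,2,2,1,-1$, and
\begin{equation}\label{eq:smallr}
E(r,S)\le N^{3+o(1)}S^{e(r)}\qquad(2\le r\le6).
\end{equation}

\begin{corollary}\label{cor:larger}
The expected number of equilibrium patterns with $r\ge7$ is at most $N^{3+o(1)}$. The expected number with $r>r_0$ tends to $0$.
\end{corollary}

\begin{proof}
There are $O(\log N)$ scales. If $r>(\log N)^3$, then $E(r,S)\le N^{Cr}e^{-cr^{3/2}}$, and these terms sum to $o(1)$.

If $r\le(\log N)^3$ and $S\le(\log N)^{100}$, then $E(r,S)\le N^3(\log N)^{Cr}e^{-cr^{3/2}}$. These terms sum to at most $N^3\exp(C(\log\log N)^3)$. Those with $r>r_0$ sum to $o(1)$, since $r_0^{3/2}=(\log N)^{9/8}$.

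If $7\le r\le(\log N)^3$ and $S>(\log N)^{100}$, then $(C\log N)^r(Cr)^{r^2}\le S^{r^2/20}$. Since $e(r)+r^2/20\le-r^2/40$ for $r\ge7$, we get $E(r,S)\le N^3S^{-r^2/40}$. Both claims follow.
\end{proof}

\section{Asymptotic behaviour of $\E\,\cU_N$}\label{sec:mean}

\noindent\textbf{Strategy of the proof.} By \eqref{eq:smallr}, only $r=3$ and $r=4$ can contribute at order $N^4$. When $\sigma$ is large, $L(Rw^r)$ and $L(Rw^r/z)$ are nearly equal. The two conditions in \eqref{eq:signs} then nearly coincide for odd $r$ and nearly exclude each other for even $r$. This leaves $r=3$, for which we compute the density asymptotically.

\begin{lemma}\label{lem:gauss}
Fix $r$ and let $\sigma\to\infty$. The following hold uniformly over patterns.
\begin{enumerate}
\item[(a)] The covariance matrix of $(\sigma^{k+1/2}L(Rw^k))_{0\le k\le r}$ has a positive definite limit.
\item[(b)] If $a=b=0$, then $\rho(p)=(c_r+o(1))\,\Delta(p)\,\sigma^{-r(r+1)/2}\prod_jn_j$ for some $c_r>0$.
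\item[(c)] If $r=3$ and $a,b\ge1$, the same formula holds with $c_3/2=3\sqrt3/(8\pi^2)$ in place of $c_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=x/\sigma$. Then $|R|^2\to e^{-x^2}$ and $\sigma w\to ix$, with domination provided by \eqref{eq:R}. The covariances therefore tend to $\frac1{2\pi}\int_{\mathbb R}(ix)^k(-ix)^le^{-x^2}dx$, which proves (a). The norms of the monic Hermite polynomials give
\[
\sigma^{2k+1}\gamma_k\to\bar\gamma_k=\frac{k!}{2^{k+1}\sqrt\pi}.
\]
We have $1/\ell_j=1-p_jw/\ell_j$ and $1/z=1-w/z$. By \eqref{eq:norm}, each $Z_j$, and also $L(Rw^r/z)$, differs from $L(Rw^r)$ by a variable of standard deviation $O(\sigma^{-r-3/2})$. Conditioning on $F=0$ does not increase this. After multiplication by $\sigma^{r+1/2}$, all these conditioned variables thus converge jointly to $\sqrt{\bar\gamma_r}\,Z$, with a single standard normal $Z$. By \eqref{eq:KR}, (b) holds with
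\[
c_r=(2\pi)^{-r/2}\,\E|Z|^r\prod_{k<r}(\bar\gamma_r/\bar\gamma_k)^{1/2}.
\]
For $r=3$ we have $\E|Z|^3=2\sqrt{2/\pi}$ and the product equals $3\sqrt3/4$, so $c_3=3\sqrt3/(4\pi^2)$. Both conditions in \eqref{eq:signs} become $Z\le0$ in the limit, which proves (c).
\end{proof}

For $r=1$ the limiting density is $\sqrt{N}/(\pi\sqrt{2p(1-p)})$. Its integral is $\sqrt{N/2}$, in agreement with \eqref{eq:CDP}.

\begin{proof}[Proof of Theorem \ref{thm:2}(2)]
There are $O(N^2)$ shapes with $r\le1$, and almost surely each has at most $N$ equilibrium patterns. By Proposition \ref{prop:finite}, \eqref{eq:smallr} and Corollary \ref{cor:larger}, the patterns with $r\notin\{3,4\}$ or $ab=0$ contribute at most $N^{7/2+o(1)}$.

It remains to consider $r=4$ and $a,b\ge1$. Put $X=L(Rw^4)$ and $X'=L(Rw^5/z)$. Then \eqref{eq:signs} reads $X\le0\le X-X'$, which implies $|X|\le|X'|$. Given $F=0$, the standard deviation of $X$ is at least $cS^{-9/2}$ by \eqref{eq:gamma}, and that of $X'$ is at most $CS^{-11/2}$ by \eqref{eq:norm}. Comparing both variables with $S^{-11/2}\log N$, we see that \eqref{eq:signs} has conditional probability at most $C(\log N)/S$. By the Cauchy--Schwarz inequality, \eqref{eq:holder}, and hence \eqref{eq:smallr}, improves by a factor $C\sqrt{(\log N)/S}$. The contribution is at most $\sum_SN^{3+o(1)}S^{3/2}\le N^{15/4+o(1)}$.
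\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(1)]
By part (2) and \eqref{eq:smallr}, we may restrict to $r=3$, $a,b\ge1$ and $S>N^{1/10}$. Lemma \ref{lem:gauss}(c) then applies. Given $n_1,n_2,n_3$, there are $(N-4-\sum n_j)_+$ choices of $(a,b)$. With $u_j=n_j/N$ and $v_j=p_j(1-p_j)$, we obtain $(3\sqrt3/(8\pi^2)+o(1))N^4$ times a Riemann sum in $u$ for
\begin{equation}\label{eq:I}
\mathcal I=\int_{u_j>0,\ \sum u_j<1}\ \int_{0<p_1<p_2<p_3<1}\Big(1-\sum_ju_j\Big)\frac{u_1u_2u_3\,\Delta(p)}{(u_1v_1+u_2v_2+u_3v_3)^3}\,dp\,du .
\end{equation}
The denominator is at least $(u_1v_1)^{3/4}(u_2v_2)^{3/2}(u_3v_3)^{3/4}$, and $\Delta(p)\le v_2$. So the integrand is at most $(u_2v_2)^{-1/2}(v_1v_3)^{-3/4}$. This function is integrable and decreasing in $u_2$, so it also dominates the Riemann sums, which therefore converge to $\mathcal I$. In the Appendix we show that $\mathcal I=(7\zeta(3)-6)/384$. The result follows.
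\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(3)]
Fix $r$, and take $a=b=0$ and $|m_j-N/r|\le1$. Integrating Lemma \ref{lem:gauss}(b) over $1/4<p_1<\dots<p_r<3/4$ gives an expected number of patterns of order $N^{r(3-r)/4}$. Each pattern represents $r^{N-o(N)}$ profiles. Hence $\liminf(\E\cN_N^{\rm int})^{1/N}\ge r$ for every $r$.
\end{proof}

\section{Asymptotic behaviour of $\cN_N$}\label{sec:typical}

\noindent\textbf{Strategy of the proof.} The first moment cannot rule out four large mixed classes, since the rare games that have such an equilibrium have very many of them. We therefore group patterns with nearly equal polynomials $R$ into cells, and take a union bound over cells. For the lower bound, we find one approximate solution of the equations with $r=3$. We then correct it to an exact solution for each of many shapes.

Both parts use the power sums $\mu_k=a+\sum_jn_jp_j^k$. They satisfy
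\begin{equation}\label{eq:log}
\log R=\sum_{k\ge1}\frac{(-1)^{k-1}}k\mu_kw^k\quad(|w|<1),\qquad 0\le\mu_1-\mu_k\le k\sigma^2 .
\end{equation}
Covering sums of Bernoulli variables by matching their power sums is an idea of Daskalakis and Papadimitriou \cite{DP15}. Put $\Lambda=(\log N)^2$. The following standard estimate is proved in the Appendix.

\begin{lemma}\label{lem:sup}
Let $\mathcal A$ be a set of real Laurent polynomials with exponents in $[-2N,2N]$ and norms at most $\delta$. Suppose that $\mathcal A$ has a $(\delta/N^2)$-net with at most $\exp((\log N)^3)$ elements. Then $\sup_{f\in\mathcal A}|L(f)|\le\Lambda\delta$ with probability at least $1-e^{-\Lambda^2/10}$.
\end{lemma}

\subsection{The upper bound}

Fix $4\le r\le r_0$ and a scale $S$. All estimates in this subsection are uniform in $r$ and $S$. A \emph{reference function} is a continuous function $G$ on the circle with real Fourier coefficients and $|G|\ge e^{-1}$ for $|t|\le1/S$. By Lemma \ref{lem:poly}(a), $\max|P|\le N^{Cr}\|GP\|$ for $P\in\cP_r$. Consequently, if $|f|\le2e^{-S^2|w|^2/16}$ wherever $|w|>\Lambda/S$, then
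\begin{equation}\label{eq:tail}
\big\|fP\,\mathbf 1_{|w|>\Lambda/S}\big\|\le e^{-\Lambda^2/20}\|GP\|\qquad(P\in\cP_r).
\end{equation}

\begin{lemma}\label{lem:cell}
Let $\cC$ be a set of patterns with $r$ mixed classes, $G$ a reference function, and $\delta\ge N^{-r}$. Suppose that $\|(R-G)P\|\le\delta\|GP\|$ for all $R\in\cC$ and $P\in\cP_r$. Then $\cC$ contains an equilibrium with probability at most $(4\Lambda\delta)^r$.
\end{lemma}

\begin{proof}
Choose $P_1,\dots,P_r\in\cP_r$ such that the $GP_k$ are orthonormal, and fix $R_0\in\cC$. There are at most $(N+1)^{r+1}$ shapes, $R$ is $2N$-Lipschitz in each $p_j$, and $\max|P_k|\le N^{Cr}$. So $\{(R-R_0)P_k:R\in\cC\}$ has a $(\delta/N^2)$-net of size $N^{Cr^2}\le\exp((\log N)^3)$.

By Lemma \ref{lem:sup} and the Gaussian tail bound, outside an event of probability $2re^{-\Lambda^2/10}$ we have
\[
|L((R-R_0)P_k)|\le2\Lambda\delta,\qquad |L((R_0-G)P_k)|\le\Lambda\delta
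\]
for all $R\in\cC$ and all $k$. If in addition some $R\in\cC$ is an equilibrium, then the $r$ independent standard normal variables $L(GP_k)$ are all at most $3\Lambda\delta$ in modulus. This has probability at most $(3\Lambda\delta)^r$. Finally, $2re^{-\Lambda^2/10}\le N^{-r^2}\le\delta^r$.
\end{proof}

Call a class \emph{large} if it has more than $M=N^{11/12}$ members.

\begin{proposition}\label{prop:upper}
The probability that some equilibrium of scale $S$ has $r$ mixed classes, at least four of which are large, is at most $N^{-1/30+o(1)}$.
\end{proposition}

\begin{proof}
\emph{Case 1: $S^{r-1}\ge N^{4/5}$.} Since $r\le r_0$, we have $\Lambda=S^{o(1)}$. By \eqref{eq:log},
\[
\log R=\mu_1\log z+\sum_{k\ge2}(-1)^kT_kw^k,\qquad T_k=(\mu_1-\mu_k)/k\in[0,S^2].
\]
Put $\eps=S^{2-r}$. Form cells by confining $\mu_1\in[0,N]$ to an interval of length $\eps S$, and $T_k$ to an interval of length $\eps S^k$ for $2\le k\le r-1$. The number of cells is at most
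\[
2^r\,\frac N{\eps S}\prod_{k=2}^{r-1}\frac{S^{2-k}}\eps=2^rN\eps^{1-r}S^{-1-(r-2)(r-3)/2}.
\]
Let $G$ be one member of a cell and $R$ any other. For $|w|\le\Lambda/S$,
\[
|\log R-\log G|\le2\eps\Lambda+\sum_{k=2}^{r-1}\eps\Lambda^k+2\eps\Lambda^r\le3\eps\Lambda^r=o(1).
\]
Together with \eqref{eq:R} and \eqref{eq:tail}, this shows that Lemma \ref{lem:cell} applies with $\delta=7\eps\Lambda^r$. The union bound over cells is
\[
NS^{-\nu+o(r^2)},\qquad \nu=1+\tfrac12(r-1)(r-2).
\]
For $r\ge4$ we have $\nu\ge r^2/4$ and $\nu\ge\frac43(r-1)$. So this bound is at most $N^{1-16/15+o(1)}$.

\emph{Case 2: $S^{r-1}<N^{4/5}$.} For $0\le q\le1/2$ define
\[
H_q(t)=\ell_q(e^{it})\exp\Big(-iq\sin t+\tfrac12q(1-q)|w|^2\Big).
\]
Then $|H_q|^2=(1-x)e^x$ with $x=q(1-q)|w|^2$. Hence $|H_q|$ is non-increasing in $q$ and in $|t|$, and $|\cos(t/2)|\le|H_q|\le H_0=1$. Using $w=i\sin t-|w|^2/2$ and $w^2=-z|w|^2$, we find that $\partial_qH_q$ equals $q(1-q)w|w|^2$ times the exponential factor above. That factor has modulus at most $e^{1/2}$, so
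\begin{equation}\label{eq:H}
|H_q-H_{q'}|\le|q^2-q'^2|\,|w|^3 .
\end{equation}
Since $\ell_p(z)=z\,\ell_{1-p}(1/z)$, we can write
\begin{equation}\label{eq:factor}
R=z^A\,e^{i\lambda\sin t}\,e^{-\sigma^2|w|^2/2}\prod_jH_{q_j}(\pm t)^{n_j},\qquad A=a+\sum_{p_j>1/2}n_j,\quad\lambda=\sum_j\pm n_jq_j .
\end{equation}
The sign is $-$ exactly when $p_j>1/2$. Note that $|\lambda|\le2S^2$ and $n_jq_j^2\le4S^4/n_j$.

Put $\eps=S/M=o(1)$. A cell is specified by the following data:
\begin{itemize}
\item the integer $A$;
\item $\lambda$ and $\sigma^2$, rounded down to multiples of $\eps S$ and $\eps S^2$ respectively;
\item for each mixed class that is not large: its sign, $n_j$, and $n_jq_j^2$ rounded down to a multiple of $\eps S^3$.
\end{itemize}
There are at most $r-4$ classes in the last item. Each has at most $2\sum_{n\le M}(1+4M/n)\le C(S/\eps)\log N$ possibilities. Since $(\log N)^{Cr}=N^{o(1)}$, the number of cells is at most $N^{1+o(1)}S^{r-3}\eps^{2-r}$.

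Define $G$ by inserting the rounded values into \eqref{eq:factor}. Thus $q_j$ is replaced by a value $\tilde q_j\le q_j$, and we take $\tilde q_j=0$ for the large classes. Then $G$ depends only on the cell. For every $j$ we have $n_j(q_j^2-\tilde q_j^2)\le8\eps S^3$; for a large class this follows from $n_j\ge M/2$.

Each factor of $R$ in \eqref{eq:factor} is bounded in modulus by the corresponding factor of $G$. Hence $|R|\le|G|$, so $G$ is a reference function. Replacing one factor at a time and using \eqref{eq:H}, we get
\[
|R-G|\le\eps\big(S|w|+S^2|w|^2\big)|G|+8\eps S^3|w|^3\sum_jG_j,\qquad G_j=|G|/|H_{\tilde q_j}| .
\]
Each $G_j$ is even and non-increasing on $[0,\pi]$. By Lemma \ref{lem:poly}(b), $\|G_jP\|\le Cr\|GP\|$ for $P\in\cP_r$. The part of $(R-G)P$ on $|w|\le\Lambda/S$ therefore has norm at most $Cr^2\eps\Lambda^3\|GP\|$. The remaining arc is empty if $S=1$. If $S\geq2$, the rounded variance is at least $S^2/8$, and \eqref{eq:tail} applies to $f=R-G$.

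Since $r^2=o(\Lambda)$, Lemma \ref{lem:cell} applies with $\delta=\eps\Lambda^4$. The union bound over cells is
\[
N^{1+o(1)}S^{r-3}\eps^2=N^{1+o(1)}S^{r-1}M^{-2}\le N^{1+4/5-11/6+o(1)}=N^{-1/30+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(2) and of the upper bounds in Theorem \ref{thm:1}(1)]
Corollary \ref{cor:larger} excludes $r>r_0$ with high probability. Summing Proposition \ref{prop:upper} over $r$ and $S$ gives part (2).

By Markov's inequality and Theorem \ref{thm:2}(1), $\cU_N\le N^5$ with high probability. Consider a pattern as in part (2). Its mixed classes that are not large contain at most $r_0M$ players, who can be chosen in at most $N^{r_0M}$ ways. The other players belong to at most five classes, and to at most three if the pattern is internal. Thus $\cN_N\le N^{5+r_0M}5^N$ and $\cN_N^{\rm int}\le N^{5+r_0M}3^N$, where $N^{5+r_0M}=e^{o(N)}$.
\end{proof}

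\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Fix $0<\eta<1/10$. With high probability there are at least $N^{4-3\eta}$ equilibrium patterns with five classes, each of size $N/5+O(N/\log N)$. With high probability there is also an internal equilibrium with three classes, each of size $N/3+O(N/\log N)$.
\end{proposition}

\begin{proof}
Let $(g,W_0)=(5,2N/5)$ for the first claim and $(g,W_0)=(3,N/3)$ for the second. In this proof we put
\[
\tau=N^{-\eta},\qquad S=\sqrt{N\tau},\qquad h=S^{-3/2},
\]
so $S$ need not be a power of two. Let $\cR$ be the set of patterns with $r=3$ and $S/2\le\sigma\le2S$. For $R\in\cR$ define
\[
Y_k(R)=S^{k+1/2}L(Rw^k),\qquad \theta(R)=\Big(\frac{\mu_1}S,\,-\frac{\mu_2}{2S^2},\,\frac{\mu_3}{3S^3}\Big).
\]

\emph{Step 1: prescribing three power sums.} Put
\[
U=\sum_jn_jp_j(1-p_j)^2,\qquad V=\sum_jn_jp_j^2(1-p_j),\qquad W=a+\sum_jn_j(3p_j^2-2p_j^3).
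\]
Then $\mu_1=W+U-V$, $\mu_2=W-2V$, $\mu_3=W-3V$ and $\sigma^2=U+V$. So $(U,V,W)$ and $\theta$ are two linear coordinate systems on the same space.

Suppose that $|n_j-N/g|\le2N/\log N$ for all $j$, and write $p=(\tau x_1,\tau x_2,1-\tau x_3)$. Near $x=(1,2,1)$, the map
\[
x\mapsto\Big(\frac{gU}{S^2},\ \frac{gV}{S^2},\ \frac{g(W-a-n_3)}{3N\tau^2}\Big)
\]
converges in $C^1$, uniformly in the shape, to $(x_1+x_2,\ x_3,\ x_1^2+x_2^2-x_3^2)$. At $(1,2,1)$ this limit has value $(3,1,4)$ and an invertible derivative. By the inverse function theorem there is $\kappa\in(0,1/4)$ such that, for large $N$, all these maps have continuous right inverses on the cube of half-side $2\kappa$ around $(3,1,4)$. The resulting patterns lie in $\cR$.

Let $\mathcal B$ be the box
\[
|gU/S^2-3|\le\kappa,\qquad|gV/S^2-1|\le\kappa,\qquad|W-W_0|\le N/\log N .
\]
We say that a shape \emph{fits} a point of $\mathcal B$ if
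\[
|n_j-N/g|\le\frac{2N}{\log N}\quad(j=1,2,3),\qquad\Big|\frac{g(W-a-n_3)}{3N\tau^2}-4\Big|\le\kappa .
\]
Such a shape realizes all values of $(U,V,W)$ within distance $\kappa N\tau^2/5$ of that point, with $p$ depending continuously on them.

For $g=5$, every point of $\mathcal B$ is fitted by at least $c(N/\log N)^3N\tau^2\ge N^{4-3\eta}$ shapes. In each of them all five classes have size $N/5+O(N/\log N)$. For $g=3$, every point is fitted by a shape with $a=b=0$: take $n_3=\lfloor W-4N\tau^2\rfloor$ and divide the other players as evenly as possible.

\emph{Step 2: linearization.} Let $R,R'\in\cR$ and $\vartheta=\theta(R')-\theta(R)$, with $|\vartheta|\le\Lambda^{-3}$. By \eqref{eq:log}, $|\mu_k'-\mu_k|\le5kS^2$. Hence, for $|w|\le\Lambda/S$,
\[
\frac{R'}R=\exp\Big(\sum_{i=1}^3\vartheta_i(Sw)^i+O(\Lambda^4S^{-2})\Big)=1+\sum_{i=1}^3\vartheta_i(Sw)^i+O\big(\Lambda^6(|\vartheta|^2+S^{-2})\big).
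\]
On the rest of the circle $|R|,|R'|\le e^{-\Lambda^2/8}$. Also $S^{k+1/2}\|Rw^k\|\le C$ for $k\le6$, by \eqref{eq:R}. So for $k\le3$ the polynomials
\[
\frac{S^{k+1/2}w^k}{|\vartheta|^2+S^{-2}}\Big(R'-R-R\sum_{i=1}^3\vartheta_i(Sw)^i\Big)
\]
have norm at most $C\Lambda^6$. They are indexed by at most $N^C$ pairs of shapes and are $N^C$-Lipschitz in six real parameters. Lemma \ref{lem:sup} therefore applies to them, and likewise to $S^{k+1/2}Rw^k$ and $S^{9/2}Rw^4/z$. With probability at least $1-Ce^{-\Lambda^2/10}$, for all such $R,R'$,
\begin{gather}
|Y_k(R)|\le C\Lambda\quad(k\le6),\qquad S^{9/2}|L(Rw^4/z)|\le C\Lambda,\label{eq:good1}\\
\Big|Y_k(R')-Y_k(R)-\sum_{i=1}^3\vartheta_iY_{k+i}(R)\Big|\le C\Lambda^7(|\vartheta|^2+S^{-2})\quad(k\le3).\label{eq:good2}
\end{gather}

\emph{Step 3: an approximate solution.} Take as centres the points
\[
(U,V,W)=(3S^2/g,\ S^2/g,\ W_0+5lS\Lambda),\qquad l\in\mathbb Z,\quad 0\le l\le\frac N{10S\Lambda\log N}.
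\]
Around each centre take the \emph{window} with half-sides $\Lambda^{-10},\Lambda^{-10},\Lambda^{-10}/S$ in the coordinates $\theta$. Within a window, $U$, $V$ and $W$ vary by $o(S^2)$, so all windows lie in $\mathcal B$. In each window place a grid of spacing $h\Lambda^{10}$ in the coordinates $\theta$. It has at least $\Lambda^{-60}/(Sh^3)$ points. For each grid point choose one pattern $R\in\cR$ realizing it.

Define $\tilde Y_k(R)$ by keeping in $Y_k(R)$ only the $\xi_i$ whose index is within $2S\Lambda$ of the value of $\mu_1$ at the centre. Different windows then use disjoint sets of $\xi_i$. The coefficients of $R$ form the law of a sum of independent Bernoulli variables, with mean $\mu_1$ and variance at most $4S^2$. By Bernstein's inequality, $Y_k-\tilde Y_k$ has variance at most $e^{-c\Lambda^2}$ for $k\le3$. Let $\cG$ be the event that \eqref{eq:good1} and \eqref{eq:good2} hold and that $|Y_k-\tilde Y_k|\le h$ for $k\le 3$ at all grid points. Then $\P(\cG^c)\le N^{-10}$.

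For a grid pattern $R$ consider the event
\[
\mathcal E(R)=\big\{|\tilde Y_0|,|\tilde Y_1|,|\tilde Y_2|\le h,\ -3\le\tilde Y_3\le-2\big\}.
\]
By Lemma \ref{lem:gauss}(a), $\P(\mathcal E(R)\cap\cG)\ge ch^3$. On this event the matrix
\[
\Gamma=\begin{pmatrix}Y_1&Y_2&Y_3\\Y_2&Y_3&Y_4\\Y_3&Y_4&Y_5\end{pmatrix}(R)
\]
has determinant $-Y_3^3+O(h\Lambda^2)\ge1$, and so $\|\Gamma^{-1}\|\le C\Lambda^2$.

The events $\mathcal E(R)\cap\cG$ within one window are disjoint. Indeed, if they held for two grid patterns $R$ and $R'$, then \eqref{eq:good2} would give $|\vartheta|\le C\Lambda^2h+C\Lambda^9|\vartheta|^2$. As $|\vartheta|\le4\Lambda^{-10}$, this forces $|\vartheta|\le C\Lambda^2h$, which is less than the grid spacing.

In each window, some $\mathcal E(R)$ therefore occurs with probability at least $c\Lambda^{-60}/S$, independently of the other windows. The number of windows times this probability is at least $N^\eta\Lambda^{-62}$, which tends to infinity. With high probability, $\mathcal E(R)\cap\cG$ thus holds for some grid pattern $R$.

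\emph{Step 4: exact solutions.} Fix such an $R$, and take any shape that fits its grid point. A change of $\theta$ by at most $h\Lambda^3$ changes $(U,V,W)$ by $O(S^{3/2}\Lambda^3)$, which is $o(N\tau^2)$ because $\eta<1/10$. By Step 1 there is a continuous family $R_\vartheta\in\cR$ of this shape with $\theta(R_\vartheta)=\theta(R)+\vartheta$ for $|\vartheta|\le h\Lambda^3$.

By \eqref{eq:good2}, the continuous map
\[
\vartheta\mapsto\vartheta-\Gamma^{-1}\big(Y_0,Y_1,Y_2\big)^{\!\top}(R_\vartheta)
\]
takes values of norm at most $C\Lambda^2h\le h\Lambda^3$. By Brouwer's theorem it has a fixed point $\vartheta$, and there $L(R_\vartheta P)=0$ for all $P\in\cP_3$. Moreover, \eqref{eq:good1} and \eqref{eq:good2} give $Y_3(R_\vartheta)\le-1$ and
\[
S^{7/2}L(R_\vartheta w^3/z)=Y_3(R_\vartheta)-S^{7/2}L(R_\vartheta w^4/z)\le-1+C\Lambda/S<0 .
\]
So \eqref{eq:signs} holds, and $R_\vartheta$ is an equilibrium by Lemma \ref{lem:nash}. Every shape that fits the grid point thus carries an equilibrium. Both claims now follow from Step 1.
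\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:1}(1) and of Theorem \ref{thm:2}(3)]
By Stirling's formula, a pattern with $g$ classes of size $N/g+o(N)$ represents $g^{N-o(N)}$ profiles. Proposition \ref{prop:lower} therefore gives both lower bounds in Theorem \ref{thm:1}(1).

For every $0<\eta<1/10$, Proposition \ref{prop:lower}, Theorem \ref{thm:2}(1) and Markov's inequality give $N^{4-3\eta}\le\cU_N\le N^{4+\eta}$ with high probability. By Theorem \ref{thm:2}(2), with high probability at most $N^{3.8}$ equilibrium patterns fail to have two pure and three mixed classes. Taking $\eta=1/20$ shows that their proportion tends to $0$.
\end{proof}

\section{Summary and outlook}\label{sec:outlook}

We have determined the typical exponential growth rate of the number of Nash equilibria of the Gaussian symmetric two-strategy game. We have also found the asymptotic expected number of equilibria up to symmetry, and described how the players are divided. We close with three directions that our results do not cover.

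\emph{More strategies.} With three or more strategies, classes can mix over different subsets of strategies, and Lemma \ref{lem:nash} no longer applies. It would be interesting to know whether the number of large classes stays bounded, and what replaces the base $5$.

\emph{Universality.} Gaussian gains are used in the Kac--Rice formula and in the small-ball estimates of Section \ref{sec:typical}. The constant in Theorem \ref{thm:2} comes from patterns with large $\sigma$, whose equations average many gains. This suggests that the result may persist for other centred laws with smooth densities. Laws with atoms need separate treatment, since a tie $\xi_k=0$ can produce a continuum of equilibria.

\emph{Dynamics.} If the players are drawn from a few populations with distinct roles, only some shapes are available. One may ask how many of the corresponding equilibria are stable under the multi-population replicator dynamics, as is done for pairwise games in \cite{SDH26}.

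\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:poly} and \ref{lem:sup}}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
(a) Let $\langle\cdot\rangle$ denote the average over the arc $|t|\le1/S$, and let $y\in\mathbb C$. The proportion of the arc on which $|z-y|<u/S$ is at most $Cu$. Hence $\langle\log|z-y|\rangle\ge-\log(CS)$. If $|y|\le2$, the maximum of $|z-y|$ on the circle is at most $3$. If $|y|>2$, it is at most three times the minimum. In both cases
\[
\langle\log|z-y|\rangle\ge\log\max_{|z|=1}|z-y|-\log(CS).
\]
Summing over the linear factors of $P$ gives $\langle\log|P|\rangle\ge\log\max|P|-k\log(CS)$. By Jensen's inequality, $\|GP\|^2\ge(\pi e^2S)^{-1}\exp(2\langle\log|P|\rangle)$, and (a) follows.

(b) Let $J$ be the arc $|t|>\pi-1/r$. Since $\max|P|^2\le r\|P\|^2$, this arc carries at most a fraction $1/\pi$ of $\|P\|^2$. Thus $\int_J|P|^2\le\int_{J^c}|P|^2$. By the monotonicity of $|G|$, also $\int_J|GP|^2\le\int_{J^c}|GP|^2$. On $J^c$ we have $\cos(t/2)\ge1/(\pi r)$, which proves (b).
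\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sup}]
At all points of the net, $|L(f)|\le\Lambda\delta/2$, except with probability $2\exp((\log N)^3-\Lambda^2/8)$. The vector $(\xi_k)_{|k|\le2N}$ has Euclidean norm at most $N$, except with probability at most $e^{-N}$. When both bounds hold, passing from $f$ to a nearest point of the net changes $L(f)$ by at most $\delta/N$.
\end{proof}

\subsection{Computation of the integral \eqref{eq:I}}

The function $f(u)=u_1u_2u_3/(\sum u_jv_j)^3$ is homogeneous of degree zero. Integrating radially, and then using $x^{-3}=\frac12\int_0^\infty s^2e^{-sx}ds$, we get
\[
\int_{u_j>0,\ \sum u_j<1}\Big(1-\sum_ju_j\Big)f\,du=\frac1{24}\int_{\mathbb R_+^3}e^{-\sum u_j}f\,du=\frac1{48}\int_0^\infty\frac{s^2\,ds}{\prod_j(1+sv_j)^2}.
\]
Substitute $x_j=2p_j-1$ and $\chi^2=1+4/s$, so that $1+sv_j=\frac s4(\chi^2-x_j^2)$. With $\omega(x)=(\chi^2-x^2)^{-2}$ this gives
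\[
\mathcal I=\frac1{24}\int_1^\infty\chi(\chi^2-1)^2J(\chi)\,d\chi,\qquad J(\chi)=\int_{-1<x_1<x_2<x_3<1}\Delta(x)\prod_j\omega(x_j)\,dx .
\]

Put $b_k=\int_{-1}^1x^k\omega\,dx$ and $A_{kl}=\int_{-1<x<x'<1}(x^kx'^l-x^lx'^k)\,\omega(x)\omega(x')\,dx\,dx'$. De Bruijn's formula \cite{dB55} states that $J=b_0A_{12}-b_1A_{02}+b_2A_{01}$. Since $\omega$ is even, $b_1=0$, and
\[
A_{01}=2\int_{-1}^1\omega\,\Omega\,dx,\qquad A_{12}=-2\int_{-1}^1x^2\omega\,\Omega\,dx,\qquad \Omega(x)=\frac1{2(\chi^2-1)}-\frac1{2(\chi^2-x^2)} .
\]
Here $\Omega(x)=\int_x^1x'\omega(x')\,dx'$. Writing $I_k=\int_{-1}^1(\chi^2-x^2)^{-k}dx$, we obtain $J=I_1I_3-I_2^2$.

Let $y=1/\chi$ and $T=\operatorname{artanh}y$. Then $I_1=2yT$ and $2k\chi^2I_{k+1}=2(\chi^2-1)^{-k}+(2k-1)I_k$. Consequently
\[
24\,\mathcal I=\int_0^1\Big(\frac{(1+y^2)T}2-y+\frac{(1-y^2)^2T^2}{2y}\Big)dy .
\]
Integration by parts gives
\[
\int_0^1yT^2dy=\int_0^1T\,dy=\log2,\qquad\int_0^1y^3T^2dy=\frac12\int_0^1(1+y^2)T\,dy=\frac23\log2+\frac1{12}.
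\]
The substitution $y=\tanh(x/2)$ gives $\int_0^1T^2\,dy/y=\frac14\int_0^\infty x^2\,dx/\sinh x=\frac78\zeta(3)$. The terms in $\log2$ cancel, and
\[
24\,\mathcal I=\frac7{16}\zeta(3)-\frac38,\qquad\text{that is,}\qquad\mathcal I=\frac{7\zeta(3)-6}{384}.
\]

\begin{thebibliography}{99}

\bibitem{ACSZ21} B.~Amiet, A.~Collevecchio, M.~Scarsini, and Z.~Zhong. Pure Nash equilibria and best-response dynamics in random games. arXiv:1905.10758.

\bibitem{AE07} S.~P. Anderson and M.~Engers. Participation games: market entry, coordination, and the beautiful blonde. \emph{J. Econ. Behav. Organ.}, 63:120--137, 2007.

\bibitem{AW09} J.-M. Aza\"{\i}s and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{BW99} J.~Berg and M.~Weigt. Entropy and typical properties of Nash equilibria in two-player games. arXiv:cond-mat/9905076.

\bibitem{dB55} N.~G. de Bruijn. On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.}, 19:133--151, 1955.

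\bibitem{Cab88} L.~M.~B. Cabral. Asymmetric equilibria in symmetric games with many players. \emph{Economics Letters}, 27:205--208, 1988.

\bibitem{CDP} V.~H. Can, M.~H. Duong, and V.~H. Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. arXiv:2010.14198.

\bibitem{DP15} C.~Daskalakis and C.~Papadimitriou. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields}, 162:679--705, 2015.

\bibitem{DH15} M.~H. Duong and T.~A. Han. On the expected number of equilibria in a multi-player multi-strategy evolutionary game. arXiv:1408.3850.

\bibitem{DH16} M.~H. Duong and T.~A. Han. Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games. \emph{J. Math. Biol.}, 73:1727--1760, 2016.

\bibitem{DH23} M.~H. Duong and T.~A. Han. Random evolutionary games and random polynomials. arXiv:2304.13831.

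\bibitem{GT10} C.~S. Gokhale and A.~Traulsen. Evolutionary games in the multiverse. \emph{Proc. Natl. Acad. Sci. USA}, 107:5500--5504, 2010.

\bibitem{Hoe56} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.

\bibitem{McL05} A.~McLennan. The expected number of Nash equilibria of a normal form game. \emph{Econometrica}, 73:141--174, 2005.

\bibitem{MB05} A.~McLennan and J.~Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. \emph{Games Econom. Behav.}, 51:264--295, 2005.

\bibitem{Sim05} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.

\bibitem{SDH26} Z.~Song, M.~H. Duong, and T.~A. Han. Equilibrium statistics and stability in random two-population and three-population evolutionary games. arXiv:2611.23223.

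\bibitem{Sta96} W.~Stanford. The limit distribution of pure strategy Nash equilibria in symmetric bimatrix games. \emph{Math. Oper. Res.}, 21:726--733, 1996.

\end{thebibliography}
\end{document}
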